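# Beating the Replica Limit of Massive MIMO with Gaussian Symbols: A Sharp 3/2-Power Law for One Cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen, Wu, Wong, Schober and Ting used the replica method to predict the mean square error (MSE) of Bayes-optimal joint channel-and-data estimation, and proposed it as a lower bound for all receivers. We determine how far the predicted data MSE $m$ can be beaten, for i.i.d. Rayleigh fading and Gaussian pilots and data in the large-system limit. In a single cell, the true MSE is at least $c\,m^{3/2}$ for an absolute constant $c>0$. A polynomial-time receiver attains this order on a family of systems with $m\to0$. We also find the exact high-SNR MSE of a single cell with $K$ users, $K$ antennas, $K$ pilots, $\beta_2K>K$ data symbols and equal powers. It is asymptotic to $\ln\mathrm{SNR}/(\pi\sqrt{\beta_2\,\mathrm{SNR}})$, whereas the prediction is $(\beta_2\,\mathrm{SNR})^{-1/3}$. With several cells and unknown interfering pilots, the true MSE can vanish while the prediction stays bounded away from zero.

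## I. Introduction

The gains of massive multiple-input multiple-output (MIMO) systems depend on channel state information (CSI), which has to be learned within each coherence block [2]. Joint channel-and-data (JCD) estimation uses the data symbols for this purpose as well as the pilots. Wen et al. [1] adapted the replica analysis of matrix factorization [3] to predict the MSE of the Bayes-optimal JCD estimator. They offered the prediction as a lower bound for every other scheme, and left open the design of efficient receivers that approach the optimum.

The analysis in [3] has since been found to be inexact. Schmidt [4] and Maillard et al. [5] argued that it neglects correlations, and compared it with the solvable problem of denoising a product of Gaussian matrices. Barbier et al. [6] gave evidence, for a symmetric model, that it remains correct in a high-SNR phase for discrete priors. These models have no pilot block. For models with pilots, large-system Cramér–Rao bounds are available for the channel error [7]. We know of no earlier proof that the predicted *data* error can be beaten, and of no bound on the possible gain.

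This paper settles both questions for Gaussian symbols. The main findings are as follows.

1. In a single cell, no receiver improves on the predicted MSE $m$ beyond order $m^{3/2}$, whatever the system parameters. This order is attained.
2. In a single cell with as many antennas and pilots as users, more data symbols than users, and equal powers, we obtain the optimal high-SNR MSE with its leading constant. A non-iterative receiver attains it, and the replica prediction has the wrong exponent.
3. With several cells, no positive function of the predicted MSE is a lower bound.

Our main converse is a weighted van Trees inequality [9], taken along transformations of the channel, data and noise that leave the received signal unchanged. Our single-cell receivers start by whitening, as in [8]. The new ingredient is to weight each pair of a channel direction and a pilot direction separately.

## II. System Model

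### A. Channel Model

We use the model of [1]. A base station with $N$ antennas receives $T_1$ pilot symbols and $T_2$ data symbols from $K$ users. In a single cell, dividing out the path gain $G$ and the powers $\Gamma_1,\Gamma_2$ gives
$$Y_t=HX_t+W_t,\qquad t=1,2. \tag{1}$$
The entries of $H\in\mathbb C^{N\times K}$, $X_t\in\mathbb C^{K\times T_t}$ and $W_t$ are all independent. Their laws are $\mathcal N_{\mathbb C}(0,1/K)$, $\mathcal N_{\mathbb C}(0,1)$ and $\mathcal N_{\mathbb C}(0,s_t)$, respectively, where $s_t=\sigma_t^2=\sigma^2/(G\Gamma_t)>0$. The receiver knows $X_1$. We take $N=\lceil\alpha K\rceil$ and $T_t=\lceil\beta_tK\rceil$ with $\alpha,\beta_t>0$, and put $\beta=\beta_1+\beta_2$.

In the multi-cell model, the $K$ users are divided among $C$ cells in fractions $k_c$. All gains and powers are one, so $s_1=s_2=\sigma^2$. The receiver knows only the rows $X_{1,1}$ of $X_1$ that belong to cell 1, and it estimates the corresponding rows $X_{1,2}$ of $X_2$.

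We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### B. Bayes-Optimal Estimator and Replica Prediction

The smallest achievable single-cell error is
$$\mathsf{mse}=\frac1{KT_2}\,\mathsf E\big\|X_2-\mathsf E\{X_2\mid Y_1,Y_2,X_1\}\big\|_F^2 .$$
The multi-cell error is defined in the same way, per entry of $X_{1,2}$. Lower bounds refer to $\liminf_{K\to\infty}$ and upper bounds to $\limsup_{K\to\infty}$. Any limit in the other parameters is taken afterwards.

For a single cell, [1, Proposition 1 and Example 2] predicts a normalized data MSE $m$ and a normalized channel MSE $v$ satisfying
$$\frac{1-m}{m}=\frac{\alpha(1-v)}{\Delta},\qquad \frac{1-v}{v}=\frac{\beta_1}{s_1+v}+\frac{\beta_2(1-m)}{\Delta}, \tag{2}$$
where $\Delta=s_2+v+m(1-v)$. A solution in $(0,1)^2$ exists by Brouwer's theorem. For several cells, the prediction is
$$\frac1{m_{c,t}}=1+\frac{\alpha(1-v_c)}{\Delta_t},\qquad \frac1{v_c}=1+\sum_t\frac{\beta_t(1-m_{c,t})}{\Delta_t}, \tag{3}$$
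except that $m_{1,1}=0$. Here $\Delta_t=\sigma^2+\sum_ck_c[1-(1-v_c)(1-m_{c,t})]$.

*Remark 1:* Our results hold for every solution of (2) or (3), so no rule for choosing among fixed points is needed.

## III. MSE Analysis

### A. Genie-Aided Bounds

Let $\mu_\alpha$ be the limiting Marchenko–Pastur spectrum of $H^\dagger H$. Then $X_1X_1^\dagger/K$ has limiting spectrum $\mu_{\beta_1}$. The function
$$\eta_\alpha(e)=\int\frac{e}{e+\lambda}\,d\mu_\alpha(\lambda)$$
is the unique root in $(0,1)$ of [11], [12]
$$1-\eta=\frac{\alpha\eta}{e+\eta},\qquad\text{equivalently}\qquad e(1-\eta)=\eta(\alpha-1+\eta). \tag{4}$$
It is increasing and concave, and $\eta_\alpha\ge1-\alpha$. For $\alpha\ge1$, (4) gives $\eta_\alpha(e)\le\sqrt e$.

We first record two routine bounds.

**Lemma 1.** *Let $\rho_t=\beta_t/(1+s_t)$ and $\rho=\min\{1,\rho_1+\rho_2\}$. In a single cell,*
$$\mathsf{mse}\ge\eta_\alpha(s_2)\qquad\text{and}\qquad \mathsf{mse}\ge\Big(1+\frac{\alpha\rho}{1+s_2-\rho}\Big)^{-1}. \tag{5}$$

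*Proof:* See Appendix A.

### B. Single Cell

Let $\langle\cdot\rangle$ denote the average over independent $\lambda\sim\mu_\alpha$ and $\tau\sim\mu_{\beta_1}$.

**Proposition 1 (Converse).** *Let $\alpha\ge1$, and let $\omega,u$ be positive continuous functions on $[0,\infty)$. Put $R=\omega(\tau)/(\lambda+u(\tau))$ and $\bar R(\lambda)=\int R\,d\mu_{\beta_1}(\tau)$. Then*
$$\mathsf{mse}\ \ge\ \frac{\langle R\rangle^2}{\big\langle R^2\,(\beta_2+\lambda\tau/s_1+16\lambda+4u)+2\bar R^2\big\rangle}. \tag{6}$$

*Proof:* See Appendix B.

**Proposition 2 (The 3/2-power law).** *There are absolute constants $c,c'>0$ with the following properties.*

*(a) For all $\alpha,\beta_1,\beta_2,s_1,s_2>0$ and every solution of (2),*
$$\mathsf{mse}\ge c\,m^{3/2}.$$

*(b) Let $0<\delta\le1/4$, and take $\alpha=1$, $\beta_1=2$, $\beta_2=\delta^{-2}$, $\sigma_1=\delta^2$ and $\sigma_2=\delta^3$. Then $m>\delta^2/4$, while a polynomial-time receiver has MSE at most $c'\delta^3\le8c'm^{3/2}$.*

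*Proof:* See Appendices C and E.

Together, (a) and (b) show that $m$ is of order $\delta^2$ in (b). Thus (a) is sharp up to its constant at every small value of $m$.

**Proposition 3 (Exact high-SNR law).** *Let $N=T_1=K$ and $\sigma_1=\sigma_2=\sigma$, and fix $\beta_2>1$. As $\sigma\to0$,*
$$\mathsf{mse}=\Big(\frac2\pi+o(1)\Big)\frac{\sigma\ln(1/\sigma)}{\sqrt{\beta_2}},\qquad\text{whereas}\qquad m=(1+o(1))\Big(\frac{\sigma^2}{\beta_2}\Big)^{1/3}. \tag{7}$$
*The first expression is attained by a receiver that uses a fixed number of singular value decompositions (SVDs) and matrix products.*

*Proof:* See Appendix F.

### C. Multiple Cells

**Proposition 4.** *Let $k=1-k_1$. Suppose that $\alpha>1$, $\beta_1>1$ and $k(\alpha+\beta)>\alpha\beta$. Let $\Delta_0$ be the positive root of*
$$\Delta_0(\Delta_0+\alpha+\beta-k)=k(\alpha+\beta)-\alpha\beta .$$
*For every $\sigma>0$, every solution of (3) has $m_{1,2}\ge\Delta_0/(\Delta_0+\alpha)$. However, a least-squares receiver has MSE $O(\sigma^2)$ as $\sigma\to0$.*

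*Proof:* See Appendix G.

## IV. Discussions

**Example 1 (Fully Loaded Cell).** In Proposition 3, the ratio of the predicted error to the true error grows like $\sigma^{-1/3}/\ln(1/\sigma)$. The informal reason is that (2) assigns the same channel error $v$ to all directions. Detection in a square channel is limited by the weak directions of $H$. The received data determine $H$, down to the noise level, up to a well-conditioned right factor. The channel error can therefore be made small in exactly those directions.

**Example 2 (More Antennas than Users).** The prediction also fails in the opposite direction. Fix $\alpha>1$, $\beta_1=1$ and $\beta_2$, and let $\sigma_1=\sigma_2=\sigma\to0$. In (10) below, $w$ is of order $\sigma$, so $\mathsf{mse}$ is at least of order $\sigma$.

On the other hand, (12) below becomes $\sigma^2=v(\sigma^2+v)+\theta\beta_2v$. Hence $v\to0$, and (11) gives $m\to0$ and $\theta\to1-1/\alpha$. It follows that $v$ and $m$ are $O(\sigma^2)$.

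**Example 3 (Seven Cells).** Take seven equal cells with $\alpha=\beta=3/2$ and $\beta_1=5/4$. Then $\Delta_0>0.14$, so the prediction exceeds $0.085$ at every SNR, while the true error tends to zero.

The last hypothesis of Proposition 4 says that the channels and symbols of the $kK$ interferers have more entries than the received signal. That count ignores the $(kK)^2$ parameters that cancel in their product.

## V. Conclusion

For Gaussian symbols, the replica MSE of [1] is not a performance limit. In a single cell it can be improved to order $m^{3/2}$ and no further. With several cells it can predict an error floor that does not exist.

The single-cell gains proved here are asymptotic in the SNR, and the receiver of Proposition 3 requires $\beta_2>1$. We make no claim about discrete constellations.

## Appendix

We use the following standard facts. "With high probability" (w.h.p.) refers to $K\to\infty$.

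**(F1)** [11] Consider a $K\times n$ matrix with i.i.d. $\mathcal N_{\mathbb C}(0,1/K)$ entries, where $n/K\to\gamma$. The spectrum of its $K\times K$ Gram matrix converges to $\mu_\gamma$, together with its moments. Its extreme nonzero singular values converge to $|\sqrt\gamma\pm1|$. Its singular vectors are Haar distributed and independent of the singular values. For $\gamma=1$, the singular values have limiting density $q(x)=\sqrt{4-x^2}/\pi$ on $[0,2]$.

**(F2)** An $O(1)$-Lipschitz function, in Frobenius norm, of a $K\times K$ Haar unitary or of a Gaussian matrix as in (F1) deviates from its mean by $t$ with probability $O(e^{-cKt^2})$ [13].

Suppose that a matrix $F$ has $O(\varepsilon K)$ rows and columns, and that $a^\dagger Fb$ is such a function for all unit vectors $a,b$. A union bound over nets gives $\|F-\mathsf EF\|=O(\sqrt\varepsilon)$ w.h.p.

In particular, let $P$ be a Haar projector of rank $O(\varepsilon K)$, independent of a matrix $G$ of bounded norm. Then $PGP=(\operatorname{tr}G/K)P+O(\sqrt\varepsilon)$ in operator norm. If $G$ also has rank $O(\varepsilon K)$, applying this to $G^\dagger G$ gives $\|GP\|=O(\varepsilon^{1/4})$.

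### A. Proof of Lemma 1

Revealing $H$ gives the first bound.

For the second, fix a data column $x$ with output $y$. Let $\mathcal G$ consist of all the other input columns $x_j$ and their outputs, and let $s_{(j)}$ be their noise variances. Put
$$D=\Big(I+\sum_j\frac{x_jx_j^\dagger}{Ks_{(j)}}\Big)^{-1},\qquad d=\frac{\operatorname{tr}D}K,\qquad \hat H=\mathsf E\{H\mid\mathcal G\}.$$
Given $(\mathcal G,x)$, the vector $y$ is Gaussian with mean $\hat Hx$ and covariance $(s_2+x^\dagger Dx/K)I$. Also $\mathsf E\{\|\hat H\|_F^2\mid D\}=N(1-d)$.

By the Sherman–Morrison formula, adding $x_j$ lowers $\operatorname{tr}D$ by at most $\|x_j\|^2/(Ks_{(j)}+\|x_j\|^2)$. Hence $1-d\le\rho+o(1)$ w.h.p.

Since $x^\dagger Dx/K$ has conditional variance at most $1/K$, we have $h(y\mid x,\mathcal G)=N\,\mathsf E\ln\pi e(s_2+d)+O(1)$. The Gaussian upper bound on $h(y\mid\mathcal G)$ and Jensen's inequality now give
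$$I(x;y\mid\mathcal G)\le K\,\mathsf E\ln\Big(1+\frac{N(1-d)}{K(s_2+d)}\Big)+O(1).$$
As $x$ is independent of $\mathcal G$, the Gaussian rate-distortion bound $\mathsf{mse}\ge\exp(-I(x;y\mid\mathcal G)/K)$ completes the proof. ∎

### B. Proof of Proposition 1

By changing $\omega$ and $u$ away from the support of $\mu_{\beta_1}$, we may assume that they are bounded above and away from zero. Condition on $X_1$ and rotate the users so that $X_1X_1^\dagger/K=\operatorname{diag}(\tau_j)$. Put
$$M=H^\dagger H,\qquad R_j=\omega(\tau_j)(M+u(\tau_j)I)^{-1},\qquad Q_j=M(M+u(\tau_j)I)^{-1}.$$

*An identity for every estimator.* For $A\in\mathbb C^{K\times K}$, let $\partial_A$ be the first-order differential operator defined by
$$\partial_AH=-HA,\qquad \partial_AX_2=AX_2,\qquad \partial_AW_1=HAX_1,$$
which annihilates $W_2$ and all conjugate variables. It annihilates $Y_1$ and $Y_2$, and hence every smooth estimator $\hat X$. Gaussian integration by parts gives $\mathsf E\,\partial_A\varphi=\mathsf E\{\varphi\operatorname{tr}(A\Xi)\}$, where
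$$\Xi=(X_2X_2^\dagger-T_2I)+X_1W_1^\dagger H/s_1+(NI-KM).$$

Take $A=e_ae_j^\dagger$ and $\varphi=e_a^\dagger R_j(X_2-\hat X)X_2^\dagger e_j$, with $\hat X$ smooth and compactly supported. Since $\partial_AR_j=Q_jAR_j$,
$$\partial_A\varphi=(Q_j)_{aa}\,e_j^\dagger R_j(X_2-\hat X)X_2^\dagger e_j+(R_j)_{aa}\|X_2^\dagger e_j\|^2 .$$
Summing over $a$ and $j$ yields
$$T_2\sum_j\mathsf E\operatorname{tr}R_j=\mathsf E\operatorname{tr}\big(X_2^\dagger\Psi(X_2-\hat X)\big), \tag{8}$$
where row $j$ of $\Psi$ is $e_j^\dagger(\Xi-(\operatorname{tr}Q_j)I)R_j$. By density, (8) holds for every square-integrable estimator. After averaging over $X_1$, its left side is $T_2K^2(\langle R\rangle+o(1))$.

*The second moment.* Let $x_t$ be column $t$ of $X_2$. Write $\Psi=\sum_t\Psi^{(t)}+\Psi'+\Psi''$, where the $j$th rows of the three kinds of terms are
$$e_j^\dagger(x_tx_t^\dagger-I)R_j,\qquad e_j^\dagger X_1W_1^\dagger HR_j/s_1,\qquad e_j^\dagger\big((N-\operatorname{tr}Q_j)I-KM\big)R_j .$$
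Fix $t$. Given $(H,X_1,x_t)$, the vectors $x_t^\dagger\Psi'$ and $x_t^\dagger\Psi^{(t')}$, $t'\ne t$, are independent and centered. Their second moments sum to
$$\mathsf E\sum_j\Big[\frac{K\tau_j}{s_1}\operatorname{tr}(MR_j^2)+(T_2-1)\operatorname{tr}R_j^2\Big]=K^3\big(\langle R^2(\lambda\tau/s_1+\beta_2)\rangle+o(1)\big).$$

Two terms remain. The first is
$$x_t^\dagger\Psi^{(t)}=x_t^\dagger\sum_jR_j+x_t^\dagger\sum_j(|x_{jt}|^2-1)R_j-\sum_j\bar x_{jt}e_j^\dagger R_j .$$
Its first part has second moment $K^3(\langle\bar R^2\rangle+o(1))$. In an eigenbasis of $M$, each coordinate of the second part has second moment $O(K)$ by Cauchy–Schwarz, for a total of $O(K^2)$. The third part has second moment $O(K)$.

For the other remaining term, unitary invariance of $M$ gives
$$\mathsf E\|x_t^\dagger\Psi''\|^2=K^3\big(\langle R^2(\alpha-1+\eta_\alpha(u)-\lambda)^2\rangle+o(1)\big).$$
On the support of $\mu_\alpha$ we have $(\alpha-1-\lambda)^2\le4\lambda$, and $\eta_\alpha(u)^2\le u$. The squared factor is therefore at most $8\lambda+2u$.

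Combining the last two terms through $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, we see that $\mathsf E\|X_2^\dagger\Psi\|_F^2/(T_2K^3)$ is asymptotically at most the denominator of (6). Cauchy–Schwarz in (8) proves (6). ∎

### C. Proof of Proposition 2(a)

Here $c$ denotes a positive absolute constant that may change from line to line.

*An explicit form of the converse.* Let $b=1+\beta_2$, $\omega=1/(b+\tau/s_1)$ and $w=\langle\omega\rangle=\eta_{\beta_1}(bs_1)/b$. Equation (4) and its derivative in $b$ give
$$bw=1-\frac{\beta_1w}{s_1+w},\qquad \langle\omega^2\rangle=\frac{w^2(s_1+w)}{s_1+bw^2}. \tag{9}$$
Choose the constant $u=w+\beta_2\langle\omega^2\rangle/w$. Since $\omega\le1/b$, we have $u\le1$. Moreover,
$$\beta_2\langle\omega^2\rangle+2w^2+4u\langle\omega^2\rangle\le6uw,\qquad \langle\omega^2(\tau/s_1+16)\rangle\le16w .$$
The denominator of (6) is thus at most $16\langle R\rangle$. By (4), $\langle R\rangle=w/(\alpha-1+\eta_\alpha(u)+u)$. Hence
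$$\mathsf{mse}\ge\frac{w}{16(\alpha-1)_++32\sqrt u}. \tag{10}$$
This also holds for $\alpha<1$, because adding antennas cannot increase the error.

*The replica equations.* Put $e=(s_2+v)/(1-v)$ and $\theta=(1-m)(s_2+v)/\Delta\le1$. The first equation of (2) gives
$$m=\eta_\alpha(e),\qquad e=\frac{m(\alpha-1+m)}{1-m},\qquad \theta=\frac{(1-m)(\alpha-1+m)}{\alpha}. \tag{11}$$
The second becomes
$$1-v=\frac{\beta_1v}{s_1+v}+\frac{\theta\beta_2v}{s_2+v}. \tag{12}$$
If $\alpha\le1/2$ or $m\le2(1-\alpha)$, then $\mathsf{mse}\ge1-\alpha\ge m/2$ by (5). Assume otherwise. Then
$$\theta e=m(\alpha-1+m)^2/\alpha\ge m^3/4 . \tag{13}$$

*Case 1: $v\le3/4$ and $v\le s_2$.* Here $e\le8s_2$. By (5) and concavity, $\mathsf{mse}\ge\eta_\alpha(e/8)\ge m/8$.

*Case 2: $s_2<v\le3/4$.* Here $e\le8v$ and $\Delta\le2$. By (2), $1-m\ge1/17$, so $\theta\ge v/34$. Let $\psi=1-\beta_1v/(s_1+v)$. Then (12) gives
$$\psi\ge v+\theta\beta_2/2\ge bv/68 .$$
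If $w\le v$, then (9) gives $bw\ge\psi$. So $v\le68w$ in all cases.

Also by (9),
$$\frac{\theta\beta_2}2\le\psi=bw+\frac{\beta_1s_1(w-v)}{(s_1+w)(s_1+v)}\le bw+\frac{s_1}{s_1+v}.$$
Multiply by $v(s_1+w)$, and use $bw\le1$ and $v(s_1+w)/(s_1+v)\le\max\{v,w\}\le68w$. This gives
$$\theta\beta_2v(s_1+w)\le272\,w(s_1+bw^2).$$
By (9), it follows that $u\le w+272w^2/(\theta v)\le340w^2/(\theta v)$.

Now (13) gives $w/\sqrt u\ge c\sqrt{\theta e}\ge cm^{3/2}$. In addition, (11) gives $(\alpha-1)_+m\le e\le544w$. Substituting both bounds in (10) proves the claim.

*Case 3: $v>3/4$.* Here $\theta\ge\frac34(1-m)$, so (12) gives
$$1-v\ge\tfrac34\rho_1+\tfrac9{16}(1-m)\rho_2 .$$
In particular $\rho_1\le1/3$. By (2), $\alpha(1-v)\le(1-m)(1+s_2)/m$. Therefore
$$\alpha(\rho_1+\rho_2)\le2(1+s_2)/m .$$
If $s_2\ge1$ or $\rho_1+\rho_2\le1/2$, then $1+s_2-\rho\ge(1+s_2)/2$, and (5) gives $\mathsf{mse}\ge m/5$.

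Otherwise, the last display gives $\alpha\le8/m$ and $\alpha\beta_2\le8/m$. By (9), $bw\ge1-\rho_1\ge2/3$. Then (10) gives $\mathsf{mse}\ge w/(64\alpha)\ge c/(\alpha b)\ge cm$. ∎

### D. Whitening

This reduction is common to both single-cell receivers. Let $N=K$, $T_1\ge K$ and $\beta_2>1$. For a matrix $G$, write $|G|=\|G\|_F/\sqrt K$. Define
$$\Lambda=\big(M(M+s_2I)^{-1}\big)^{1/2},\qquad H'=H\Lambda^{-1},\qquad X'=H'^{-1}Y_2 .$$
Then $H'H'^\dagger=HH^\dagger+s_2I$ and $H'^\dagger H'=M+s_2I$. Hence $X'$ is standard Gaussian and independent of $(H,X_1,W_1)$. Since $\operatorname{tr}(I-\Lambda^2)/K\to\eta_1(s_2)\le\sigma_2$, in the limit we have
$$|I-\Lambda|^2\le\sigma_2,\qquad \frac{\mathsf E\|X'-X_2\|_F^2}{KT_2}=\frac2K\mathsf E\operatorname{tr}(I-\Lambda)\le2\sigma_2 . \tag{14}$$

The receiver computes the SVD $Y_2=\sqrt{T_2}\,USQ$, where $QQ^\dagger=I$ and $S=\operatorname{diag}(x_1\le\dots\le x_K)$. Define the unknown matrices
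$$A=H'^{-1}US,\qquad B=A^{-1},\qquad \Sigma=AA^\dagger=X'X'^\dagger/T_2 .$$
Then $X'=\sqrt{T_2}AQ$. By (F1), the singular values of $A$ lie within $\beta_2^{-1/2}+o(1)$ of one. So, w.h.p., $A$ and $B$ have bounded norm, and all singular values of $B$ exceed $1/2$.

Let $h_1\le\dots\le h_K$ be the singular values of $H$. Since $\|HAz\|\le\|H'Az\|=\|Sz\|$, the min–max principle gives
$$x_i\ge h_i\min\{\|Az\|:\ \|z\|=1,\ z\in\operatorname{span}(e_1,\dots,e_i)\}. \tag{15}$$

Let $y_j$ and $V$ be the singular values and left singular vectors of $X_1/\sqrt K$, and write $[G]_{ij}=(GV)_{ij}$. The receiver forms
$$B^{\rm p}=S^{-1}U^\dagger Y_1X_1^+=B\Lambda+Z . \tag{16}$$
Condition on $H$, $Y_2$ and the $y_j$. Then $V$ is Haar distributed, and the $[Z]_{ij}$ are independent of $V$ and of each other, with
$$[Z]_{ij}\sim\mathcal N_{\mathbb C}\big(0,\ s_1/(Kx_i^2y_j^2)\big). \tag{17}$$

Define a regularized inverse $\Phi$ through the SVD by
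$$\Phi\big(U_1\operatorname{diag}(z_i)U_2^\dagger\big)=U_2\operatorname{diag}\big(z_i/\max\{z_i^2,1/16\}\big)U_1^\dagger .$$
We have $\|\Phi(\cdot)\|\le4$. Also, $\Phi$ is 16-Lipschitz in $|\cdot|$. To see this, pass to the Hermitian dilation, and recall that a Lipschitz scalar function acts on Hermitian matrices with the same Lipschitz constant in Frobenius norm. W.h.p., $\Phi(B)=A$, and for $\|E\|\le1/4$,
$$|\Phi(B+E)-A+AEA|=O(\|E\|\,|E|). \tag{18}$$

Given an estimate $\hat B$, the receiver outputs $\sqrt{T_2}\,\Phi(\hat B)Q$. By (14), its root MSE is at most
$$\sqrt{2\sigma_2}+\big(\mathsf E|\Phi(\hat B)-A|^2\big)^{1/2}. \tag{19}$$
Below, bounds in $|\cdot|$ are in root mean square on an event of high probability. This suffices because $|\Phi(\hat B)-A|^2$ is uniformly integrable.

### E. Proof of Proposition 2(b)

All implied constants in this proof are absolute.

*The prediction.* Suppose that $m\le\delta^2/4$. Then (11) gives $\theta\le m$ and $v\le e\le2m^2\le\delta^4/8$. Equation (12) would imply $1\le\frac18+\frac14+\frac14$, a contradiction.

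*The receiver.* For $l=0,1,2$, a subscript $l$ selects the rows with $\delta^{l+1}K<i\le\delta^lK$, and a subscript $<l$ selects the rows with $i>\delta^lK$. Set $\Pi_0=I$ and, successively,
$$\hat B_l=B^{\rm p}_l\,\Pi_l ,$$
where, for $l=1,2$, $\Pi_l$ projects onto a $\lfloor\delta^lK\rfloor$-dimensional subspace of $\ker\hat B_{<l}$. Set the remaining rows to zero, at a squared cost of $O(\delta^3)$. By (16),
$$\hat B_l-B_l=Z_l\Pi_l+B_l(\Lambda-I)\Pi_l-B_l(I-\Pi_l).$$

By (F1) and (15), the $y_j$ are bounded below, and $x_i\ge ci/K$ for $i>\delta^3K$. Given $(H,Y_2,X_1)$, the projector $\Pi_l$ is independent of $Z_l$. So (17) bounds the mean square of the first term by
$$O\Big(\frac1K\sum_{i>\delta^{l+1}K}\delta^{4+l}\frac{K^2}{i^2}\Big)=O(\delta^3).$$
The second term has square $O(\delta^3)$ by (14).

The third term vanishes for $l=0$. For $l\ge1$, let $\Pi^*$ project onto $\ker B_{<l}$. Since $\|BB^\dagger-I\|=O(\delta)$ and $B_l$ has at most $\delta K$ rows,
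$$|B_l(I-\Pi^*)|^2\le4|B_lB_{<l}^\dagger|^2=O(\delta^3).$$
The projectors $\Pi^*$ and $\Pi_l$ have equal rank, so
$$|\Pi^*-\Pi_l|^2=2|(I-\Pi^*)\Pi_l|^2\le8|B_{<l}\Pi_l|^2\le8|B_{<l}-\hat B_{<l}|^2 .$$
Induction over the three values of $l$ gives $|\hat B-B|^2=O(\delta^3)$. The Lipschitz property of $\Phi$ and (19) finish the proof. ∎

### F. Proof of Proposition 3

Constants may now depend on $\beta_2$, and $o(\cdot)$ refers to $\sigma\to0$ after $K\to\infty$. Put $\ell=\sigma\ln(1/\sigma)$.

*The prediction.* Equations (11) and (12) give
$$\frac{\sigma^2}v=\sigma^2+v+\beta_2m(1-m),\qquad \frac{m^2}{1-m}=\frac{\sigma^2+v}{1-v}.$$
The first equation gives $v\le\sigma$. Hence $m\to0$, and then $\sigma^2/v\to0$. Therefore $v\sim m^2$ and $\sigma^2\sim\beta_2m^3$.

*The lower bound.* Since $q(x)=2/\pi+O(x)$, the variable $\sqrt{\lambda\tau}$ has density
$$\int_{z/2}^2q(x)q(z/x)\frac{dx}x=\frac4{\pi^2}\ln\frac1z+O(1),\qquad 0<z\le4 .$$
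Integration gives
$$\mathcal L:=\Big\langle\frac1{\beta_2+\lambda\tau/\sigma^2}\Big\rangle=\frac{2\ell}{\pi\sqrt{\beta_2}}+O(\sigma). \tag{20}$$

In (6), take $\omega=1/(1+\tau/\sigma^2)$ and $u=\beta_2\omega$, so that $R=1/(\beta_2+\lambda+\lambda\tau/\sigma^2)$. We have $\langle\omega\rangle\le\sigma$ and $(\lambda+u)R=\omega$. Hence $\langle R\rangle=\mathcal L-O(\sigma)$ and $\langle R^2(16\lambda+4u)\rangle=O(\sigma)$.

Also $\bar R\le\eta_1(\beta_2\sigma^2/\lambda)/\beta_2=O(\min\{1,\sigma/\sqrt\lambda\})$, so $\langle\bar R^2\rangle=O(\sigma)$. The denominator of (6) is thus at most $\langle R\rangle+O(\sigma)$, and $\mathsf{mse}\ge\mathcal L-O(\sigma)$.

*The receiver.* Let $\varepsilon=1/\ln(1/\sigma)$ and $\kappa=1-1/\beta_2$. Let $\mathcal I=\{i:x_i\le\varepsilon\}$ and $\mathcal J=\{j:y_j\le\varepsilon\}$. The first stage discards the unreliable entries of $B^{\rm p}$:
$$[\tilde B]_{ij}=[B^{\rm p}]_{ij}\,\mathbf 1\{x_iy_j\ge\sigma\}.$$
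The second stage is a one-step correction in the sense of Le Cam. Define
$$\Theta(G)=\kappa^{-1}\Phi(G)^\dagger\big(\Phi(G)\Phi(G)^\dagger-I\big),\qquad p_{ij}=\frac{\kappa\beta_2}{\kappa\beta_2+x_i^2y_j^2/\sigma^2}.$$
The map $\Theta$ is Lipschitz in $|\cdot|$. On $\mathcal I\times\mathcal J$, set
$$[\hat B]_{ij}=(1-p_{ij})[B^{\rm p}]_{ij}+p_{ij}[\tilde B+\Theta(\tilde B)]_{ij}. \tag{21}$$
Elsewhere, set $[\hat B]_{ij}=[\tilde B]_{ij}$.

*Step 1: the weak directions.* Let $P_{\mathcal I}$ be the coordinate projector onto $\mathcal I$, and let $P_{\mathcal J}$ project onto the columns of $V$ indexed by $\mathcal J$. By (F1) and (15), both have rank $O(\varepsilon K)$.

Let $P$ be the spectral projector of $M$ onto $[0,\varepsilon]$. It is a Haar projector of rank $O(\sqrt\varepsilon K)$, independent of $\Sigma$. Since $\|H'AP_{\mathcal I}\|\le\varepsilon$, we have $\|(I-P)AP_{\mathcal I}\|\le\sqrt\varepsilon$. So (F2) gives, in operator norm and for $r=-1,1,2$,
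$$P_{\mathcal I}A^\dagger\Sigma^rAP_{\mathcal I}=\frac{\operatorname{tr}\Sigma^r}K\,P_{\mathcal I}A^\dagger AP_{\mathcal I}+o(1).$$
The three normalized traces tend to $1/\kappa$, $1$ and $1+1/\beta_2$. Since $A^\dagger\Sigma^{-1}A=I$, we obtain
$$P_{\mathcal I}A^\dagger AP_{\mathcal I}=\kappa P_{\mathcal I}+o(1),\qquad P_{\mathcal I}\Theta(B)\Theta(B)^\dagger P_{\mathcal I}=\frac{P_{\mathcal I}}{\kappa\beta_2}+o(1). \tag{22}$$
In particular, (15) gives $x_i\ge(\sqrt\kappa-o(1))h_i$ for $i\in\mathcal I$.

The projector $P_{\mathcal J}$ is independent of $(A,\mathcal I)$, so (F2) also gives
$$P_{\mathcal J}\Sigma P_{\mathcal J}=P_{\mathcal J}+o(1),\qquad \|P_{\mathcal I}A^\dagger P_{\mathcal J}\|+\|P_{\mathcal I}A^\dagger\Sigma P_{\mathcal J}\|=o(1). \tag{23}$$

We need one more consequence of (F2). Suppose that $[F]_{ij}$ vanishes outside $\mathcal I\times\mathcal J$ and equals $g_{ij}[G]_{ij}+g'_{ij}[Z]_{ij}$ on it. Suppose that $G,g,g'$ are fixed by the conditioning in (17), that $\|G\|$ and the $g_{ij}$ are bounded, and that each $g'_{ij}[Z]_{ij}$ has variance $O(1/K)$. Then
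$$\|F\|=O(\sqrt\varepsilon)\quad\text{w.h.p.} \tag{24}$$
Indeed, for unit vectors $a,b$, the form $\sum_jb_j(\sum_i\bar a_ig_{ij}e_i^\dagger G)Ve_j$ is centered and $O(1)$-Lipschitz in $V$. The Gaussian part is handled in the same way.

*Step 2: the first stage.* By (14) and (16), $\tilde B-B=E^0+O(\sqrt\sigma)$ in $|\cdot|$, where
$$[E^0]_{ij}=-[B]_{ij}\mathbf 1\{x_iy_j<\sigma\}+[Z]_{ij}\mathbf 1\{x_iy_j\ge\sigma\}.$$
This entry has conditional second moment $O(K^{-1}\min\{1,\sigma^2/(x_iy_j)^2\})$. Since $x_i\ge ch_i$, (20) gives $|E^0|^2=O(\ell)$.

The rows outside $\mathcal I$ contribute at most $O(\sigma\int_0^2dh/\max\{\varepsilon,h\})=O(\sigma\ln(1/\varepsilon))=o(\ell)$ to $|E^0|^2$. The same holds for the columns outside $\mathcal J$. With $E=P_{\mathcal I}E^0P_{\mathcal J}$, and using (24), we conclude that
$$|\tilde B-B-E|=o(\sqrt\ell),\qquad |E|=O(\sqrt\ell),\qquad \|E\|=o(1). \tag{25}$$

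*Step 3: the correction.* By (18), (25) and the Lipschitz property of $\Theta$,
$$\kappa\big(\Theta(\tilde B)-\Theta(B)\big)=-A^\dagger E^\dagger A^\dagger(\Sigma-I)-A^\dagger AE\Sigma-A^\dagger\Sigma E^\dagger A^\dagger+o(\sqrt\ell).$$
Multiply by $P_{\mathcal I}$ on the left and $P_{\mathcal J}$ on the right. Since $E^\dagger=P_{\mathcal J}E^\dagger$, the first and third terms become $o(\sqrt\ell)$ by (23). The second becomes $-\kappa E+o(\sqrt\ell)$ by (22) and (23). The first-stage error therefore cancels:
$$P_{\mathcal I}\big(\tilde B+\Theta(\tilde B)-B\big)P_{\mathcal J}=P_{\mathcal I}\Theta(B)P_{\mathcal J}+o(\sqrt\ell).$$
Entrywise weights in $[0,1]$ do not increase $|\cdot|$. So (21) gives $\hat B-B=F+o(\sqrt\ell)$, where $F$ is supported on $\mathcal I\times\mathcal J$ and
$$[F]_{ij}=(1-p_{ij})[Z]_{ij}+p_{ij}[\Theta(B)]_{ij}.$$

The two terms are uncorrelated. By (22) and the Haar distribution of $V$, the conditional second moment of $[\Theta(B)]_{ij}$ is $(1+o(1))/(\kappa\beta_2K)$. With (17), the conditional second moment of $[F]_{ij}$ is therefore
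$$\frac{1+o(1)}{K(\kappa\beta_2+x_i^2y_j^2/\sigma^2)}\le\frac{1+o(1)}{\kappa K(\beta_2+h_i^2y_j^2/\sigma^2)} .$$
Thus $|F|^2\le(1+o(1))\mathcal L/\kappa$ in mean, and $\|F\|=o(1)$ by (24).

Finally, (18) gives $\Phi(\hat B)-A=-AFA+o(\sqrt\ell)$. By (22) and (23),
$$|AFA|\le\|AP_{\mathcal I}\|\,|F|\,\|P_{\mathcal J}A\|\le(\sqrt\kappa+o(1))|F| .$$
By (19), the MSE of the receiver is at most $(1+o(1))\mathcal L$. Together with (20) and the lower bound, this proves (7). ∎

### G. Proof of Proposition 4

*The prediction.* Let $\Delta=\min\{\Delta_1,\Delta_2\}>0$. For $c\ge2$, (3) gives $1-m_{c,t}\le\alpha/(\alpha+\Delta)$ and $1-v_c\le\beta/(\beta+\Delta)$. Hence
$$\Delta\ge k\Big(1-\frac{\alpha\beta}{(\alpha+\Delta)(\beta+\Delta)}\Big)=\frac{k\Delta(\Delta+\alpha+\beta)}{(\alpha+\Delta)(\beta+\Delta)} .$$
Dividing by $\Delta$ and rearranging gives $\Delta\ge\Delta_0$. Then (3) gives $m_{1,2}\ge\Delta_0/(\Delta_0+\alpha)$.

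*The receiver.* We use a reduced-rank form of classical sample-matrix inversion [10]. Let $\bar Y$ be the best rank-$K$ approximation of $Y_1$, and put $\hat X=X_{1,1}\bar Y^+Y_2$.

Since $\alpha,\beta_1>1$, (F1) shows that w.h.p. the $K$th singular value of $HX_1$ is at least $c\sqrt K$, and that $\|\bar Y-HX_1\|\le2\|W_1\|=O(\sigma\sqrt K)$. For matrices $F,G$ of equal rank, Wedin's inequality [14] gives $\|F^+-G^+\|\le2\|F^+\|\|G^+\|\|F-G\|$. So, for small $\sigma$,
$$\|\bar Y^+-(HX_1)^+\|=O(\sigma/\sqrt K).$$
Moreover, $X_{1,1}(HX_1)^+HX_2=X_{1,1}X_1^+X_2=X_{1,2}$. Hence $\|\hat X-X_{1,2}\|=O(\sigma\sqrt K)$ w.h.p., which is a squared error of $O(\sigma^2)$ per entry. Replacing $\hat X$ by zero whenever its mean squared entry exceeds 4 gives the same bound in expectation. ∎
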